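\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\la}{\lambda}
\newcommand{\sig}{\sigma}
\newcommand{\senorm}[1]{\lVert #1\rVert_{\psi_1}}

\title{Sub-Poisson concentration: Bennett and Bernstein bounds
from one logarithmic series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the chain of Bennett and Bernstein inequalities
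stated by Leskel\"a and V\"alimaa for sub-Poisson random variables, with the
same hypotheses and constants. In a suitable variable, Bennett's exponent is a
logarithmic series, and Bernstein's exponent is the geometric series with the
same first two terms. The proof thus needs one application of Markov's
inequality and the fact that $k/(k+1)\ge 2/3$ for $k\ge2$. Nothing is
optimised or differentiated. We also shorten the proofs of the accompanying
variance and Orlicz norm bounds, and reduce the constant in the latter from
$4$ to $7/4$.
\end{abstract}

\noindent{\bf Keywords:} sub-Poisson distribution, Bennett inequality,
Bernstein inequality, logarithmic series, Orlicz norm

\section{Introduction}

Tail estimates for counts of rare events usually come in two forms. Bennett's
form \cite{Bennett} captures the Poisson rate of decay, whereas Bernstein's
form has a rational exponent that is easier to use
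\cite{BLM,JLR,Wellner}. Leskel\"a and V\"alimaa \cite{LV} studied the random
variables whose moment generating functions obey a Poisson bound. Their main
concentration result \cite[Proposition~3.1]{LV} says that both forms hold in
this class, and that Bennett's is always at least as strong.

The Bennett bound is immediate from Markov's inequality, so the work lies in
comparing the two exponents. The proof in \cite{LV} majorises the exponential
series, solves a second minimisation problem, and estimates the resulting
square root; see also \cite[Exercise~2.8]{BLM} and \cite[Section~2]{Wellner}.
Shorter classical arguments compare second derivatives
\cite[proof of Theorem~2.1]{JLR}, or apply Jensen's inequality to an integral
form of Taylor's remainder \cite{Pollard}.

The point of this note is that the comparison can be read off term by term,
once a deviation $t$ at variance proxy $\sig^2$ is measured by $t/(\sig^2+t)$
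instead of the customary $t/\sig^2$. The ingredients are old. Comparison with
a geometric series is Bernstein's device for the exponential function.
Expanding the logarithm is the standard way to simplify lower-tail Chernoff
bounds \cite[Corollary~4.3]{Mulzer}, and a geometric bound on the logarithmic
series, in the direction opposite to ours, appears in \cite[(14)]{JW}. The
same change of variable serves other purposes in
\cite[proof of Theorem~1]{Hoeffding} and \cite[Section~2]{BCG}. We do not know
of an earlier derivation of Bernstein's exponent along these lines, although
so elementary a calculation may well have been noticed before.

Section~\ref{sec:Definitions} fixes the terminology.
Section~\ref{sec:Concentration} proves the main result and compares the proof
with earlier ones. Sections~\ref{sec:Variance} and~\ref{sec:Orlicz}, which the
main proof does not use, shorten two other long arguments of \cite{LV}.

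\section{Sub-Poisson distributions}
\label{sec:Definitions}

We write $a\wedge b$ for the minimum and $a\vee b$ for the maximum of two
numbers, and set $\phi(\la)=e^\la-1-\la$. Following \cite{LV}, an integrable
real random variable $X$ is \emph{upper sub-Poisson with variance proxy}
$\sig^2\ge0$ when
\begin{equation}
 \label{eq:SPU}
 \E e^{\la(X-\E X)} \le e^{\sig^2\phi(\la)}
 \qquad\text{for all $\la\ge0$}.
\end{equation}
It is \emph{sub-Poisson with variance proxy} $\sig^2$ when \eqref{eq:SPU}
holds for both $X$ and $-X$.

\section{Concentration inequalities}
\label{sec:Concentration}

The statement below is \cite[Proposition~3.1]{LV} in full, including the
ordering of the three bounds.

\begin{proposition}
\label{the:Main}
Let $X$ satisfy \eqref{eq:SPU} with $\sig^2>0$. Then for every $t\ge0$,
\begin{align}
 \pr(X-\E X\ge t)
 &\le e^{-\sig^2}\left(\frac{e\sig^2}{\sig^2+t}\right)^{\sig^2+t}
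 \label{eq:Bennett}\\
 &\le \exp\left(-\frac{t^2/2}{\sig^2+t/3}\right)
 \label{eq:Bernstein1}\\
 &\le \exp\left(-\left(\frac{t^2}{4\sig^2}\wedge\frac{3t}{4}\right)\right).
 \label{eq:Bernstein2}
\end{align}
\end{proposition}

\begin{proof}
Put $s=\sig^2+t$, $r=t/s\in[0,1)$, and $\la=-\log(1-r)\ge0$, so that
$\sig^2e^\la=s$. By Markov's inequality and \eqref{eq:SPU},
\[
 \pr(X-\E X\ge t)
 \le e^{\sig^2\phi(\la)-\la t}
 = e^{-(s\la-t)}
 = e^{-\sig^2}(e\sig^2/s)^s,
\]
which is \eqref{eq:Bennett}. Each of the numbers
$\frac12,\frac13,\frac14,\dots$ after the first is at least $\frac23$ of its
predecessor. Hence
\begin{equation}
 \label{eq:Series}
 s\la-t
 = s\left(\frac{r^2}{2}+\frac{r^3}{3}+\frac{r^4}{4}+\cdots\right)
 \ge \frac{sr^2/2}{1-2r/3}
 = \frac{t^2/2}{\sig^2+t/3},
\end{equation}
which is \eqref{eq:Bernstein1}. Finally,
$\sig^2+t/3\le 2(\sig^2\vee \frac t3)$ gives \eqref{eq:Bernstein2}.
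\end{proof}

\begin{remark}[Comparison with earlier proofs]
The first and last steps above are the usual ones, and the simplification is
\eqref{eq:Series}. With $u=t/\sig^2$, inequality \eqref{eq:Bernstein1} reads
$h(u)\ge b(u)$, where
\[
 h(u)=(1+u)\log(1+u)-u,
 \qquad
 b(u)=\frac{u^2/2}{1+u/3}.
\]
The shortest earlier proofs known to us run as follows.
\begin{enumerate}
\item \emph{Duality} \cite{BLM,LV}. Show that
$h(u)=\sup_{\la\ge0}(\la u-\phi(\la))$, prove
$\phi(\la)\le\frac{\la^2/2}{1-\la/3}$ on $[0,3)$ by comparing series, and
bound the new supremum from below. The last step is quickest if one inserts
$\la=u/(1+u/3)$. Our proof also compares two series, but it needs neither the
variational formula nor a second value of $\la$.

\item \emph{Differentiation} \cite{JLR}. Differentiate $h$ and $b$ twice,
check that $h,h',b,b'$ vanish at zero, verify that
$h''(u)=(1+u)^{-1}\ge(1+u/3)^{-3}=b''(u)$, and integrate twice. Here $b$ must
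be known in advance. In \eqref{eq:Series} it arises as the sum of a geometric
series, and no derivatives are computed.

\item \emph{Convexity} \cite{Pollard}. Establish the representation
$h(u)=u^2\int_0^1\frac{1-x}{1+ux}\,dx$, compute the mean of the density
$2(1-x)$ on $[0,1]$, and apply Jensen's inequality to $x\mapsto(1+ux)^{-1}$.
In \eqref{eq:Series} the representation is just the standard series for
$-\log(1-r)$, and the only inequality used is $k/(k+1)\ge2/3$.
\end{enumerate}
These arguments are already short, so the saving over them is a few steps.
The change of variable is what makes it possible: the expansion of $h$ in
powers of $u$ alternates and diverges for $u>1$, whereas the series in
\eqref{eq:Series} has nonnegative terms and converges for every $t\ge0$.
\end{remark}

\begin{remark}[The constant $1/3$]
The series also explains the constant in \eqref{eq:Bernstein1}. For
$0\le c\le1$,
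\[
 \frac{t^2/2}{\sig^2+ct}
 = s\left(\frac{r^2}{2}+\frac{(1-c)r^3}{2}+\frac{(1-c)^2r^4}{2}+\cdots\right).
\]
The cubic term matches that of \eqref{eq:Series} exactly when $c=1/3$. For
$c<1/3$ it is larger, and the comparison with \eqref{eq:Bennett} then fails
for small $t>0$.
\end{remark}

\section{Variance proxies}
\label{sec:Variance}

That a variance proxy dominates the variance is proved in
\cite[Proposition~4.2]{LV} by truncation. Because $\phi\ge0$ on the real line,
a routine use of Fatou's lemma suffices. The result also settles the case
$\sig^2=0$ left out of Proposition~\ref{the:Main}, in which $X$ is almost
surely constant.

\begin{proposition}
If $X$ or $-X$ satisfies \eqref{eq:SPU}, then $\Var(X)\le\sig^2$.
\end{proposition}

\begin{proof}
By symmetry we may assume that $X$ satisfies \eqref{eq:SPU}. Let $Y=X-\E X$,
so that $\E\phi(\la Y)=\E e^{\la Y}-1$. Since $\phi(\la y)/(\la^2/2)\to y^2$
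as $\la\downarrow0$ for each real $y$, Fatou's lemma yields
\[
 \E Y^2
 \le \liminf_{\la\downarrow0}\frac{\E\phi(\la Y)}{\la^2/2}
 \le \lim_{\la\downarrow0}\frac{e^{\sig^2\phi(\la)}-1}{\la^2/2}
 = \sig^2. \qedhere
\]
\end{proof}

\section{Sub-exponential norms}
\label{sec:Orlicz}

Let $\senorm{X}=\inf\{K>0:\E e^{|X|/K}\le2\}$, and let $W$ be the Lambert
function, that is, the inverse of $\la\mapsto\la e^\la$ on $[0,\infty)$. The
next bound is \cite[Proposition~6.5]{LV} with $7/4$ in place of $4$. As in
\cite{LV}, we combine $e^{|x|}\le e^x+e^{-x}$ with Jensen's inequality and two
elementary bounds on $\phi$. Evaluating the moment generating function
directly at the values of $W$ in the statement removes the optimisation and
the auxiliary lemma on $W$ used there.

\begin{proposition}
\label{the:Orlicz}
Let $X$ be sub-Poisson with variance proxy $\sig^2>0$, and let $\E X=0$. Then
\[
 \senorm{X}
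 \le \frac74\left(\frac{1}{W(1/\sig)}\wedge\frac{1}{W(1/\sig^2)}\right).
\]
\end{proposition}

\begin{proof}
Let $y$ be either $1/\sig$ or $1/\sig^2$, and put $\la=W(y)>0$. For $k\ge2$ we
have $k!\ge2(k-1)!$ and $k!\ge2(k-2)!$, so
\[
 \phi(\la)
 = \sum_{k\ge2}\frac{\la^k}{k!}
 \le \frac{(\la e^\la)\wedge(\la^2e^\la)}{2}
 \le \frac{y\wedge y^2}{2}
 \le \frac{1}{2\sig^2}.
\]
Therefore
$\E e^{\la|X|}\le\E e^{\la X}+\E e^{-\la X}\le2\sqrt e\le2^{7/4}$, the last
step being $e^2\le8$. Jensen's inequality now gives
$\E e^{4\la|X|/7}\le(\E e^{\la|X|})^{4/7}\le2$. Thus
$\senorm{X}\le7/(4W(y))$ for both choices of $y$.
\end{proof}

\begin{example}[Scaled Rademacher distribution]
Let $X=\pm\sig$ with equal probabilities. Then
$\E e^{\la X}=\cosh(\sig\la)\le e^{\sig^2\la^2/2}\le e^{\sig^2\phi(|\la|)}$
for all real $\la$, and $\senorm{X}=\sig/\log2$. Since $\sig W(1/\sig)\to1$ as
$\sig\to\infty$, the constant $7/4$ in Proposition~\ref{the:Orlicz} cannot be
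lowered below $1/\log2\approx1.44$.
\end{example}

\end{document}
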